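\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Wt}{\widetilde{W}_1}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\sighat}{\widehat{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\Qs}{Q_{\mathrm{sph}}}

\begin{document}

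\title[Lower bounds for penalized Wasserstein barycenters]{Sharp rates and limits of Gaussian approximation for penalized Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study barycenters of $n$ random densities on the torus $\T^d$ in the $W_1$ distance with a Dirichlet penalty of small weight $\eps\ge0$. Each observation is the uniform density plus noise. With probability $1/2$ the noise is an explicit wave with random phase, and otherwise it is a bounded symmetric perturbation. For $d\ge2$ the worst-case $W_1$ error over these models is $\min\{n^{-1/6},\eps^{-1}n^{-1/2}\}$, up to a factor $\sqrt{\log n}$. For one fixed model of blurred random spheres, with $d\ge3$ and $\eps\le\log^{-12}n$, the error is $\min\{n^{-1/5},\eps^{-3/4}n^{-1/2}\}$ up to logarithms. It follows that Gaussian approximation of $p=\eps^{-d/2+o(1)}$ Fourier coefficients can fail at sample sizes $\eps^{-3+o(1)}$ and $\eps^{-5/2+o(1)}$ respectively, although the Fisher matrix is non-degenerate and $\eps\sqrt n\to\infty$.
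\end{abstract}

\maketitle

\section{Introduction}

The Wasserstein distance $W_1(\mu,\nu)$ is the largest value of $\langle f,\mu-\nu\rangle=\int f\,d(\mu-\nu)$ over $1$-Lipschitz functions $f$. It is not smooth in $\mu$, and \citet{Buzun} smooths it by a penalty on $f$:
\[
\Wt(\mu,\nu)=\max_{\Lip f\le1}\Big\{\langle f,\mu-\nu\rangle-\eps\int|\nabla f|^2\,G\,dx\Big\}.
\]
We work on $\T^d=\R^d/\mathbb Z^d$ with weight $G\equiv1$ and the trigonometric basis. For i.i.d.\ random measures $\mu_1,\dots,\mu_n$, the empirical and the reference barycenters are probability measures
\[
\muhat\in\operatorname*{argmin}_\mu\sum_{i=1}^n\Wt(\mu,\mu_i),
\qquad
\mu^*\in\operatorname*{argmin}_\mu\E\,\Wt(\mu,\mu_1).
\]
At $\eps=0$ these are the Wasserstein medians of \citet{CCE}.

Let $\widehat\theta_p,\theta_p^*$ be the first $p$ Fourier coefficients of $\muhat,\mu^*$, and let $\breve D^2$ be their Fisher matrix. \citet{Buzun} approximates $\breve D(\widehat\theta_p-\theta_p^*)$ by a Gaussian vector $Z$. Apart from entropy, density and logarithmic factors, the leading terms of his error bound are
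\begin{equation}\label{source}
\frac{1}{\eps C_D^{3/2}\sqrt n},\qquad
\frac{1}{\eps C_D^{2}\sqrt n},\qquad
\frac{p}{\sqrt{C_Dn}},
\end{equation}
where $C_D$ is a curvature constant. The factor $1/\eps$ comes from a bound on the second derivative of $\Wt$, and he asks for an improvement or an example of tightness. That bound has the right order at $\mu=\nu$, but this says nothing about barycenters. On an interval the barycenter problem splits into scalar Huber location problems for the values of the distribution functions (see \citealp{CCE}, for $\eps=0$). If the noise is symmetric with a positive density near zero, a Huber estimate keeps the rate $n^{-1/2}$ as $\eps\to0$. So one may hope that $\eps$ can be removed from \eqref{source}, or at least that $\eps\sqrt n\to\infty$ is enough.

We show that both hopes fail for $d\ge2$. In the models of Section~\ref{main} the reference barycenter is unique and uniform for all small $\eps$. Over these models, up to logarithms,
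\[
W_1(\muhat,\mu^*)\asymp\min\Big\{n^{-1/6},\ \frac1{\eps\sqrt n}\Big\}
\quad\text{in the worst case.}
\]
Slow rates do not need rough data or a law that depends on $n$. We adapt the random circles of \citet{Buzun} to blurred spheres in $d\ge3$, whose centre and radius have a fixed smooth density. For $\eps\le\log^{-12}n$ we get, up to logarithms,
\[
W_1(\muhat,\mu^*)\asymp\min\Big\{n^{-1/5},\ \frac1{\eps^{3/4}\sqrt n}\Big\}.
\]
The change of regime obstructs Gaussian approximation. In the plane we obtain a sequence of models with $\eps=n^{-1/3+o(1)}$ and $p=n^{1/3+o(1)}$ for which
\[
\frac1{\eps\sqrt n}+\frac{p\log n}{\sqrt n}\to0,
\qquad
W_1\big(\breve D(\widehat\theta_p-\theta_p^*),Z\big)\ge n^{1/6-o(1)}.
\]

The mechanism is as follows. The cost of a transport flux is linear along the flux, except in a layer of width $\eps$ around its zero set, which we call the \emph{ridge}. On an interval a perturbation has to cross the ridge, and this creates curvature. In higher dimension it can be diverted sideways. At frequency $k$ this multiplies the curvature by about $k^{-2}+\eps^2k^2$, which is as small as $\eps$ at $k=\eps^{-1/2}$. There is an analogy with limited-angle tomography \citep{Natterer}, where integrals along lines do not see some frequencies.

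\smallskip\noindent\textit{Related work.} \citet{ALP} bound the error of empirical barycenters from above under a variance inequality, with rates that deteriorate with $d$ in the Wasserstein space. For $W_2$, \citet{LPRS} obtain the rate $n^{-1/2}$ when the transport maps are sufficiently regular. \citet{CDM} prove H\"older stability of $W_2$ barycenters and give unstable examples with irregular data. \citet{CG} apply the Huber loss to displacements, which is a different penalty, and find limit laws in dimension one. We know of no published rates for $W_1$ barycenters in $d\ge2$ that are sharp in both $n$ and the penalty. We borrow two tools: the flux formulation, used for medians by \citet{CCE}, and the splitting of a convex loss into a linear part and a Bregman divergence, as in \citet{CLY}.

Section~\ref{main} states the theorems. Section~\ref{slt} reduces them to bounds on Bregman divergences. Section~\ref{bc} proves these bounds and the rates. Section~\ref{supf} contains the convex analysis, and Section~\ref{gar} treats Gaussian approximation.

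\section{The main result}\label{main}

From now on $\mu^*$ is the Lebesgue measure on $\T^d$, $d\ge2$.

\begin{definition}[Noise models]
Let $P_0$ be the law of the density
\[
1+\tfrac14\cos4\pi(x_1-a)-\tfrac14\cos(2\pi b)\cos2\pi(x_1-a),
\]
where $(a,b)$ is uniform on $[0,1)\times[\frac18,\frac38]$. Call $Q$ \emph{symmetric} if it is the law of a density $1+s\xi$, where $\xi$ is a random function with $|\xi|\le1$ and $\int\xi=0$, and $s$ is an independent fair sign. The observations have law $\frac12P_0+\frac12Q$. Those drawn from $P_0$ are called \emph{background} observations.
\end{definition}

\begin{definition}[Waves]
For an integer $\nu\ge1$, $Q_\nu$ is the law of the density $1+\frac s2\cos2\pi\nu(x_1+x_2)$.
\end{definition}

\begin{definition}[Spheres]
Let $\eta=10^{-3}$. Let $(m,r)$ have a smooth density, supported in $\{|m|<\eta,\ |r-\frac14|<\eta\}$ and positive at $(0,\frac14)$. Let $\psi$ be smooth, odd and supported in $[-\frac1{10},\frac1{10}]$, with $\psi'(0)>0$, strictly increasing on $[0,\frac1{20}]$ and strictly decreasing on $[\frac1{20},\frac1{10}]$. Then $\Qs$ is the law of
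\[
1+s\dv\Big(\psi(|x-m|-r)\frac{x-m}{|x-m|}\Big).
\]
We take $\psi$ so small that this density lies in $[\frac12,\frac32]$.
\end{definition}

Throughout, $0\le\eps\le\eps_0$ and $n\ge n_0$, and negative powers of $\eps=0$ equal $+\infty$. The positive constants $c,C,\eps_0,n_0$ depend only on $d$ and, for spheres, on $\psi$ and the density of $(m,r)$. Empirical barycenters need not be unique. The error bounds hold for all of them simultaneously, and Theorem~\ref{gauss} holds for any measurable choice.

For $\tau$ of zero mass put
\[
\|\tau\|_*=\sup_{\Lip f\le1}\langle f,\tau\rangle
\ \le\
\|\tau\|_{-1}=\sup_{\|\nabla f\|_{2}\le1}\langle f,\tau\rangle .
\]
For $\eps>0$ and $\|\tau\|_{-1}<\infty$ the \emph{Fisher form} is
\[
\II(\tau)=\lim_{t\to0}2t^{-2}\,\E\big[\Wt(\mu^*+t\tau,\mu_1)-\Wt(\mu^*,\mu_1)\big],
\]
where $\Wt$ is extended by the same formula. We order the non-constant real Fourier modes by increasing length of the frequency. In the notation of \citet{Buzun}, $D^2$ is the matrix of $n\II$, and
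\begin{gather*}
C_D=\inf_\tau\II(\tau)/\|\tau\|_{-1}^2,\\
|\breve Du|^2=n\inf\{\II(\tau):\text{the first $p$ coefficients of $\tau$ equal }u\}.
\end{gather*}

\begin{theorem}[Curvature]\label{curv}
For every symmetric $Q$ and every probability measure $\mu$,
\begin{equation}\label{growth}
\E\,\Wt(\mu,\mu_1)-\E\,\Wt(\mu^*,\mu_1)\ge c\big(\eps W_1^2(\mu,\mu^*)+W_1^4(\mu,\mu^*)\big).
\end{equation}
So $\mu^*$ is the only reference barycenter. Let $\eps>0$, and let $Q=\Qs$ or $Q=Q_\nu$ with $\nu\le\eps^{-1/2}$. Then $\II$ exists and is a quadratic form, and $C_D\ge c\eps$. For these $Q_\nu$ also $C_D\le C\eps$.
\end{theorem}

\begin{theorem}[Worst case]\label{waves}
Let $d\ge2$ and $\kappa=\min\{n^{-1/6}n^{1/3},\eps^{-1/2}\}=\min\{n^{1/6},\eps^{-1/2}\}$, so that $\kappa^2/\sqrt n=\min\{n^{-1/6},\eps^{-1}n^{-1/2}\}$.
\begin{enumerate}
\item[(a)] For every symmetric $Q$, with probability at least $1-1/n$,
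\[
W_1(\muhat,\mu^*)\le C\kappa^2\sqrt{\log n/n}.
\]
\item[(b)] For $Q=Q_\nu$ with $1\le\nu\le\kappa$, with probability at least $3/4$,
\[
W_1(\muhat,\mu^*)\ge c\,\nu\kappa/\sqrt n.
\]
\item[(c)] In the model of (b), give the sign $s$ the mean $\frac14n^{-1/2}$ or $-\frac14n^{-1/2}$. For every estimator, under one of these two laws, its $W_1$ distance to the set of reference barycenters exceeds $c\,\nu\kappa/\sqrt n$ with probability at least $3/8$.
\end{enumerate}
\end{theorem}

With $\nu=\lfloor\kappa\rfloor$, part (b) matches (a). With $\nu=1$ it gives the lower bound $c\min\{n^{-1/3},(\eps n)^{-1/2}\}$ for a fixed law on trigonometric polynomials. In the next theorem the law is fixed and the two bounds match.

\begin{theorem}[Spheres]\label{spheres}
Let $d\ge3$, $Q=\Qs$ and $0\le\eps\le\log^{-12}n$. Put $r_n=\min\{n^{-1/5},\eps^{-3/4}n^{-1/2}\}$. With probability at least $1-C/\log n$,
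\[
c\,r_n\log^{-8}n\le W_1(\muhat,\mu^*)\le C\,r_n\sqrt{\log n}.
\]
\end{theorem}

For i.i.d.\ data the law of the Gaussian vector $Z$ of \citet{Buzun} does not depend on $n$. This is the only property of $Z$ that we use.

\begin{theorem}[Gaussian approximation]\label{gauss}
Let $\eps>0$, $\ell=\log(1/\eps)$ and $p\ge\eps^{-d/2}\ell^{9d}$. Consider either of the cases
\begin{enumerate}
\item[(a)] $d\ge2$, $Q=Q_\nu$ with $\nu=\lfloor\eps^{-1/2}\rfloor$, $n_*=\eps^{-3}$, $R=\eps^{-1/2}$;
\item[(b)] $d\ge3$, $Q=\Qs$, $n_*=\eps^{-5/2}$, $R=\eps^{-1/4}\ell^{-8}$.
\end{enumerate}
Let $Z$ be any random vector in $\R^p$. Then for $n=\lfloor n_*\ell^{-30}\rfloor$ or for $n=\lceil n_*\rceil$,
\[
W_1\big(\breve D(\widehat\theta_p-\theta_p^*),Z\big)\ge cR,
\]
and the two laws differ by at least $1/4$ on a symmetric convex set.
\end{theorem}

\begin{remark}
Take case (a) with $d=2$ and the smallest allowed $p$. Since $C_D\asymp\eps$, an error bound
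\[
\big(\eps^{-\alpha_1}C_D^{-\alpha_2}+p\,C_D^{-1/2}\big)\,n^{-1/2}\log^Cn
\]
can hold for these models only if $\alpha_1+\alpha_2\ge2$. In \eqref{source} these sums are $5/2$ and $3$. There is no contradiction with \citet{Buzun}, who also needs finite entropy terms and a density for the whole sequence of Fourier coefficients of the data. Our examples have finitely many parameters and no such density. They limit what can be derived from curvature and from bounded or smooth observations. We do not prove that $n\gg n_*$ is sufficient, and we claim nothing for fixed $p$.
\end{remark}

\section{Statistical learning theory}\label{slt}

\subsection{General approach}
Put $J_i(f)=\langle f,\mu^*-\mu_i\rangle-\eps\int|\nabla f|^2$. Let the \emph{potential} $f_i$ maximize $J_i$ among $1$-Lipschitz functions with zero integral. For a general symmetric $Q$ we select it measurably for $s=1$ and multiply it by $s$. The Bregman divergence is
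\begin{equation}\label{dual}
B_i(\sigma)=\sup_{\Lip f\le1}\big\{\langle f-f_i,\sigma\rangle-\big(J_i(f_i)-J_i(f)\big)\big\}\ge0 .
\end{equation}
Thus $\Wt(\mu^*+\sigma,\mu_i)-\Wt(\mu^*,\mu_i)=\langle f_i,\sigma\rangle+B_i(\sigma)$. Call $\sigma$ \emph{feasible} if $\mu^*+\sigma$ is a probability measure. Then $\sighat=\muhat-\mu^*$ maximizes
\[
\LL(\sigma)=-\langle\bar f,\sigma\rangle-\bar B(\sigma),
\qquad \bar f=\frac1n\sum_if_i,\quad\bar B=\frac1n\sum_iB_i,
\]
over feasible $\sigma$, and $W_1(\muhat,\mu^*)=\|\sighat\|_*$.

Under $P_0$, $Q_\nu$ and $\Qs$ the density has the form $1+\dv v_i$. The flux $v_i$ equals, respectively,
\[
\psi_b(x_1-a)e_1,\qquad
\frac{s\sin2\pi\nu(x_1+x_2)}{8\pi\nu}(e_1+e_2),\qquad
s\,\psi(\rho)\nabla\rho,
\]
where $\rho=|x-m|-r$ and
\[
\psi_b(t)=\frac1{8\pi}\sin(2\pi t)\,(\cos2\pi t-\cos2\pi b).
\]
The zeros $0,\pm b,\frac12$ of $\psi_b$ are at least $\frac18$ apart. Moreover $|\psi_b'|\le\frac12$, and $|\psi_b|$ is at least $c$ times the distance to the zeros. Define
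\[
h(v)=\max_{|z|\le1}\{z\cdot v-\eps|z|^2\},\qquad
z(v)=\frac v{\max\{|v|,2\eps\}},\quad z(0)=0 .
\]
The maximum is attained at $z(v)$. We have $J_i(f)=\int(\nabla f\cdot v_i-\eps|\nabla f|^2)$. In all three cases $z(v_i)$ is the gradient of a function on $\T^d$, because it is either radial or has an odd periodic profile. So we may take $\nabla f_i=z(v_i)$. The uniform phase and the fair sign give $\E f_i=0$ in every model.

Maximizing under the integral sign in \eqref{dual} gives, whenever $\tau=-\dv w$,
\begin{equation}\label{primal}
B_i(\tau)\le\int\br(v_i,w)\,dx,\qquad \br(v,w)=h(v+w)-h(v)-z(v)\cdot w .
\end{equation}
The field $w$ may depend on $i$. Suppose $w=w_1+w_2$, with $w_1$ parallel to $v_i$ and $|w_1|\le|v_i|/4$. Then Lemma~\ref{huber} below gives
\begin{equation}\label{split}
B_i(\tau)\le2\int_{0<|v_i|<4\eps}\frac{|w_1|^2}{|v_i|}+2\int\min\Big\{|w_2|,\frac{|w_2|^2}{|v_i|}\Big\}.
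\end{equation}

\subsection{Independent models}
Let $S_k$ be convolution with $k^d\varrho(kx)$, where $\varrho$ is a smooth even probability density on the unit ball. Let $N$ be the number of background observations. Let $\delta_N$ be the largest difference between the empirical law of their parameters $(a_i,b_i)$ and the uniform law, over sets given by at most three linear inequalities.

\begin{lemma}\label{score}
Take $\gamma=1$ for any symmetric $Q$, or $\gamma=\frac12$ for $Q=\Qs$. Let $1\le k\le n^{1/5}$ and $\beta=C_0k^\gamma\sqrt{\log n/n}$, with a large constant $C_0$. With probability at least $1-1/n$ we have $N\ge n/4$, $\delta_N\le\beta$ and
\[
\|S_k\bar f\|_{C^2}+k\Lip\big((S_n-S_k)\bar f\big)+k^2\|(S_n-S_k)\bar f\|_\infty\le\beta .
\]
Also $\|\bar f-S_n\bar f\|_\infty\le1/n\le\beta^2$.
\end{lemma}

\begin{proof}
The bounds on $N$ and $\delta_N$ follow from the Hoeffding and Vapnik--Chervonenkis inequalities. The last bound holds because $\bar f$ is $1$-Lipschitz.

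At a fixed point $x$ consider the derivatives of $S_kf_i$ of order at most two, together with $k\nabla(S_n-S_k)f_i$ and $k^2(S_n-S_k)f_i$. These variables are centred, bounded by $Ck$ and $Cn^2$-Lipschitz in $x$. Bernstein's inequality and a union bound over a grid of mesh $n^{-3}$ give the claim for $\gamma=1$.

For $P_0$ and $\Qs$ the profiles $z(\psi_b)$ and $z(\psi)$ have total variation at most $8$, and the shifts $a$ and $r$ have bounded joint densities with the other parameters. Hence
\begin{equation}\label{reg}
\E|\nabla f_i(x)-\nabla f_i(y)|\le C|x-y|,
\qquad\text{and so}\qquad
\sup_{k,x}\E|\nabla^2S_kf_i(x)|\le C .
\end{equation}
Since $\varrho$ is even, this also gives $\E|\nabla(f_i-S_kf_i)(x)|\le C/k$ and $\E|(f_i-S_kf_i)(x)|\le C/k^2$. So all the variables above have bounded first absolute moments, and their variances are at most $Ck$. Bernstein's inequality now gives $\gamma=\frac12$.
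\end{proof}

\section{Barycenters model}\label{bc}

We prove one lower bound and two upper bounds on the divergences, and then combine them.

\subsection{Curvature from the background}
Let $\CC(\beta)$ be the set of continuous functions $\phi=\phi_1+\phi_2+\phi_3$ with
\[
\|\phi_1\|_{C^2}\le\beta,\qquad
\|\phi_2\|_\infty\le\beta(\eps+\beta),\quad\Lip\phi_2\le\beta,\qquad
\|\phi_3\|_\infty\le\beta^2 .
\]
Clearly $\CC(\beta)\pm\CC(\beta')\subset\CC(\beta+\beta')$. Let $k\ge1$ and $k^{-2}\le\eps+\beta$. Writing $\phi=S_k\phi+(\phi-S_k\phi)$ shows that
\begin{equation}\label{lipclass}
\Lip\phi\le1,\ \textstyle\int\phi=0\quad\Longrightarrow\quad(\beta/k)\,\phi\in\CC(C\beta).
\end{equation}

\begin{lemma}\label{key}
Number the background observations $1,\dots,N$. If $\delta_N\le\beta\le c$, then for all $\phi\in\CC(\beta)$ and all feasible $\sigma$,
\[
\langle\phi,\sigma\rangle\le\frac1{4N}\sum_{i\le N}B_i(\sigma)+C\beta^2 .
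\]
\end{lemma}

\begin{proof}
It suffices to get the factor $2/N$ in place of $1/(4N)$, since that bound can be applied to $8\phi\in\CC(8\beta)$. Write $x=(x_1,x')$. We express $\phi$ as an average of cheap perturbations of the potentials.

\emph{Step 1: step functions.} Let $\lambda$ be the law of $b$ on the circle. Its fifth convolution power has a density bounded below, so $\lambda^{*l}$ tends to the uniform law geometrically in total variation. Since $\partial_1\phi_1$ has zero mean in $x_1$, the series
\[
A=\sum_{l\ge0}\lambda^{*l}*\partial_1\phi_1\qquad\text{(convolution in $x_1$)}
\]
converges, with $\|A\|_{C^1}\le C\beta$. The $x_1$-derivative of $\E\,A(a,x')\Ind_{[0,b]}(x_1-a)$ is $A-\lambda*A=\partial_1\phi_1$. Therefore
\begin{equation}\label{repr}
\phi_1(x)=A_0(x')+\E\,A(a,x')\Ind_{[0,b]}(x_1-a),\qquad\|A_0\|_{C^1}\le C\beta .
\end{equation}
Replacing this expectation by the average over $i\le N$ changes it by at most $C\beta\delta_N$. To see this, write $A(a,x')=A(0,x')+\int_0^1\partial_1A(t,x')\Ind\{t\le a\}\,dt$ and use the definition of $\delta_N$.

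\emph{Step 2: moving two ridges.} Let $F_b$ be the primitive of $z(\psi_b)$ with zero mean, so that $f_i=F_{b_i}(x_1-a_i)$. Put $I=[-\frac1{16},\frac7{16}]$. On the $\frac1{32}$-neighbourhood of $I$, at distance more than $C\eps$ from $\{0,b\}$, the slope $F_b'$ equals $1$ in $(0,b)$ and $-1$ elsewhere. For small real $\alpha$ define a periodic function by
\[
F_{b,\alpha}(t)=F_b(t+\alpha/2)+\alpha/2\ \ \text{on }I,\qquad F_{b,\alpha}=F_b\ \ \text{off }I .
\]
The two formulas agree near the ends of $I$. So $F_{b,\alpha}(t)$ is $1$-Lipschitz in $t$ and in $\alpha$. Also $F_{b,\alpha}-F_b=\alpha\Ind_{[0,b]}$ at distance more than $C(\eps+|\alpha|)$ from $\{0,b\}$.

On $I$ the functions $F_{b,\alpha}'+1$ and $(F_{b,\alpha}')^2-1$ vanish near the ends, and changing $\alpha$ only translates them. Hence
\[
\int_0^1\big(\psi_bF_{b,\alpha}'-\eps(F_{b,\alpha}')^2\big)dt
=\mathrm{const}+\int_I\psi_b(t-\alpha/2)\,(F_b'(t)+1)\,dt .
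\]
This expression has a bounded second derivative in $\alpha$ and is maximal at $\alpha=0$. So it is within $C\alpha^2$ of its maximum.

Put $g_i(x)=F_{b_i,A(a_i,x')}(x_1-a_i)+A_0(x')$. Then $|\partial_1g_i|\le1$ and $|\nabla_{x'}g_i|\le C\beta$, and by the above $J_i(f_i)-J_i(g_i)\le C\beta^2$. The function $(1-C\beta^2)g_i$ is $1$-Lipschitz. This rescaling changes $J_i(g_i)$ and $\langle g_i,\sigma\rangle$ by $O(\beta^2)$. By \eqref{dual}, the average $\bar g=N^{-1}\sum_{i\le N}(g_i-f_i)$ satisfies
\begin{equation}\label{step2}
\langle\bar g,\sigma\rangle\le\frac1N\sum_{i\le N}B_i(\sigma)+C\beta^2 .
\end{equation}
For each $x_1$, the fraction of indices with $a_i$ or $a_i+b_i$ within $C(\eps+\beta)$ of $x_1$ is at most $C(\eps+\beta)$. Together with Step 1 this shows that $\phi_4=\phi_1+\phi_2-\bar g$ satisfies $\|\phi_4\|_\infty\le C\beta(\eps+\beta)$.

\emph{Step 3: the remainder.} A feasible $\sigma$ has total variation at most $2$, so $\langle\phi_3,\sigma\rangle\le2\beta^2$. Fix a small constant $c_1\le\frac14$. If $\beta\ge c_1\eps$, then also $\langle\phi_4,\sigma\rangle\le C\beta^2$, and we are done.

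Let $\beta<c_1\eps$. The constants in the rest of the proof do not depend on $c_1$. The derivative $\partial_1(g_i-f_i)$ is at most $C\beta/\eps$, and at a given point it is non-zero for a fraction at most $C\eps$ of the indices. Thus $\Lip\phi_4\le C\beta$ and $\|\phi_4\|_\infty\le C\beta\eps$. Put
\[
T_i=(1-|x_1-a_i|/\eps)_+,\qquad T=\frac1N\sum_{i\le N}T_i,\qquad \widetilde g_i=\phi_4T_i/T .
\]
Since $\delta_N\le\eps/4$, we have $T\ge\eps/4$ and $\Lip T\le3$. So $\Lip\widetilde g_i\le C\beta/\eps\le\frac12$ when $c_1$ is small. On the support of $T_i$ we have $|v_i|\le\eps/2$, hence $|\nabla f_i|\le\frac14$ and $v_i=2\eps\nabla f_i$. Therefore $f_i+\widetilde g_i$ is $1$-Lipschitz and
\[
J_i(f_i)-J_i(f_i+\widetilde g_i)=\eps\int|\nabla\widetilde g_i|^2\le C\beta^2 .
\]
The average of the $\widetilde g_i$ is $\phi_4$. So \eqref{dual} gives \eqref{step2} with $\phi_4$ in place of $\bar g$. Add the two inequalities.
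\end{proof}

\subsection{Waves}
Fix a smooth odd function $\omega\not\equiv0$, supported in $\{\frac18\le|t|\le\frac14\}$ and non-negative for $t>0$. Let $\Omega$ be its compactly supported primitive. Under $Q_\nu$ write the potential as $sf_\circ$.

\begin{lemma}\label{wavetrial}
Let $Q=Q_\nu$ and $\nu\le\kappa\le\eps^{-1/2}$. Put
\[
V(y)=\kappa^{-2}\sum_{l\in\mathbb Z}\Omega\big(\kappa(y-l/\nu)\big),\qquad\tau(x)=V''(x_1+x_2).
\]
Then $\langle f_\circ,\tau\rangle=-\|\omega\|_1\nu\kappa^{-2}/\sqrt2$, and $\langle f_i,\tau\rangle=0$ for background observations. For $|t|\le c$ the perturbation $t\tau$ is feasible, and $B_i(t\tau)\le Ct^2\nu\kappa^{-5}$ for all $i$.
\end{lemma}

\begin{proof}
The terms of $V$ have disjoint supports. So $\|V''\|_\infty\le C$, which gives feasibility, and
\[
\|V\|_2^2\le C\nu\kappa^{-5},\qquad\|V''\|_2^2\le C\nu\kappa^{-1}.
\]
Consider a wave observation. On the support of $V'(x_1+x_2)$ we have $|v_i|\ge c/\kappa\ge4\eps$, and $V'$ has the sign of $\sin2\pi\nu(x_1+x_2)$. Hence $\langle f_\circ,\tau\rangle=-\int V'\partial_1f_\circ=-\|V'\|_1/\sqrt2$. The flux $w=-\frac t2V'(e_1+e_2)$ is parallel to $v_i$, and $|w|\le|v_i|/4$ for small $t$. So \eqref{split} gives $B_i(t\tau)=0$.

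A background potential depends only on $x_1$, so it is orthogonal to $\tau$. Let $y_1,\dots,y_4$ be the zeros of its flux in $x_1$. Let $\zeta$ be smooth, equal to $1$ near $0$ and supported in $(-\frac1{20},\frac1{20})$. Put
\begin{align*}
w_1&=-t\Big(V'(x_1+x_2)-\sum_l\zeta(x_1-y_l)V'(y_l+x_2)\Big)e_1,\\
w_2&=-t\sum_l\zeta'(x_1-y_l)V(y_l+x_2)\,e_2 .
\end{align*}
Then $-\dv(w_1+w_2)=t\tau$. The field $w_1$ is $C|t|$-Lipschitz and vanishes at $x_1=y_l$, so $|w_1|\le|v_i|/4$ for small $t$. For $x_1$ near $y_l$ we have $\int|w_1|^2dx'\le t^2|x_1-y_l|^2\|V''\|_2^2$. On the support of $w_2$ we have $|v_i|\ge c$. So \eqref{split} gives
\[
B_i(t\tau)\le Ct^2\big(\eps^2\|V''\|_2^2+\|V\|_2^2\big)\le Ct^2\nu\kappa^{-5}.\qedhere
\]
\end{proof}

\subsection{Spheres}
Here the ridges of the observations fill an open set, so a perturbation cannot avoid them. We use one thin layer for each observed sphere, and divert its flux at all the other ridges.

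\begin{lemma}\label{spheretrial}
Let $d\ge3$, $Q=\Qs$ and $\log^6n\le\kappa\le\min\{n^{1/5},\eps^{-1/2}\}$. With probability at least $1-C/\log n$ there is a feasible $\tau$ with
\[
\LL(\tau)\ge\frac{c\,\kappa}{n\log^4n}.
\]
\end{lemma}

\begin{proof}
Let $U$ be the ball of radius $\eta$ around $e_1/4$. Let $\chi\ge0$ be smooth, supported in $U$ and positive at its centre. For a sphere put $\rho_i=|x-m_i|-r_i$, $u_i=\nabla\rho_i$ and $\Gamma_i=\{\rho_i=0\}$. For a background observation put $s_i=0$ and $u_i=e_1$. In that case $\Gamma_i$ is the union of the four flat tori where $v_i=0$, and $\rho_i$ is the signed distance to the nearest one. On $U$ every $u_i$ makes an angle less than $\frac1{100}$ with $e_1$. On $U\cup\{|\rho_i|\le\frac1{20}\}$ we have $|v_i|\ge c\dist(x,\Gamma_i)$. Define
\[
t=\frac{\kappa^2}{\log^4n},\qquad
w=-\frac tn\sum_js_j\,\chi\,\omega(\kappa\rho_j)\,u_j,\qquad\tau=-\dv w .
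\]

\emph{Step 1: the linear part.} We have
\[
-\langle\bar f,\tau\rangle=\frac t{n^2}\sum_{i,j}H_{ij},\qquad
H_{ij}=s_j\int\chi\,\omega(\kappa\rho_j)\,u_j\cdot\nabla f_i,\qquad|H_{ij}|\le\frac C\kappa .
\]
For a sphere, $|v_j|\ge c/\kappa\ge2\eps$ wherever $\omega(\kappa\rho_j)\ne0$. So $H_{jj}=s_j^2\int\chi|\omega(\kappa\rho_j)|$, and $\E H_{jj}\ge c/\kappa$.

For $i\ne j$ the variable $H_{ij}$ has mean zero given either observation. Write $\omega(\kappa\rho_j)u_j=\kappa^{-1}\nabla[\Omega(\kappa\rho_j)]$, replace $f_i$ by $S_kf_i$, integrate by parts and let $k\to\infty$. By \eqref{reg}, $\E|H_{ij}|\le C\kappa^{-2}$. Hence $\E(\sum_{i\ne j}H_{ij})^2\le Cn^2\kappa^{-3}$. By Chebyshev's inequality, with probability at least $1-C/\kappa$,
\begin{equation}\label{linear}
-\langle\bar f,\tau\rangle\ge\frac{ct}{n\kappa}=\frac{c\,\kappa}{n\log^4n}.
\end{equation}

\emph{Step 2: aligning the flux with $u_i$.} For smooth fields $X,Y$ and a smooth function $g$, the divergence of the antisymmetric matrix $g(X\otimes Y-Y\otimes X)$ is the divergence-free field
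\begin{equation}\label{gauge}
(Y\!\cdot\!\nabla g)X-(X\!\cdot\!\nabla g)Y
+g\big(X\dv Y-Y\dv X+(Y\!\cdot\!\nabla)X-(X\!\cdot\!\nabla)Y\big).
\end{equation}
Add to $\chi\omega(\kappa\rho_j)u_j$ the field \eqref{gauge} with $X=u_i$, $Y=u_j$ and $g=\chi\Omega(\kappa\rho_j)/(\kappa\,u_i\cdot u_j)$. This gives $\tau=-\dv(\alpha_iu_i+R_i)$, where
\[
\alpha_i=-\frac tn\sum_js_j\frac{\chi\,\omega(\kappa\rho_j)}{u_i\cdot u_j},\qquad
R_i=-\frac t{n\kappa}\sum_js_j\,\Omega(\kappa\rho_j)R_{ij}.
\]
The fields $R_{ij}$ are supported in $U$, are bounded in $C^1$ and do not involve the signs.

Given observation $i$, the terms with $j\ne i$ are independent and centred. At a fixed point each of them is non-zero with probability at most $C/\kappa$, and the same holds for their derivatives. The single term $j=i$ is of lower order. Apply Bernstein's inequality on a grid, as in Lemma~\ref{score}. With probability at least $1-1/n$, for all $i$,
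\begin{equation}\label{sup}
\|\tau\|_\infty+\|\alpha_i\|_{C^1}+\kappa^2\|R_i\|_\infty\le Ct\sqrt{\kappa\log n/n}\le C\log^{-3}n .
\end{equation}
On this event $\tau$ is feasible.

\emph{Step 3: diverting the flux at $\Gamma_i$.} Solve $(1-\Delta_{\Gamma_i})\Psi=\alpha_i$ on $\Gamma_i$ and put $Y=-\nabla_{\Gamma_i}\Psi$. Then
\[
\alpha_i=\Psi+\dv_{\Gamma_i}Y\ \text{ on }\Gamma_i,\qquad
E_i:=\int_{\Gamma_i}(\Psi^2+|Y|^2)=\int_{\Gamma_i}\alpha_i\Psi .
\]
Let $\Pi$ be the nearest-point projection onto $\Gamma_i$, and extend $\Psi$ and $Y$ by composing with $\Pi$. Then $\dv Y=\iota\,(\alpha_i\circ\Pi-\Psi)$, where $\iota=1$ for a flat ridge and $\iota=r_i/|x-m_i|$ for a sphere. Subtract from $\alpha_iu_i+R_i$ the field \eqref{gauge} with $X=u_i$, this $Y$, and $g=\zeta(\rho_i)$, where $\zeta$ is as in Lemma~\ref{wavetrial}. The result is $w_1+w_2$ with
\[
w_1=\big(\alpha_i-\zeta(\rho_i)\,\iota\,\alpha_i\circ\Pi\big)u_i,\qquad
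|w_2|\le|R_i|+C(|\Psi|+|Y|)\Ind\{|\rho_i|\le\tfrac1{20}\}.
\]
The field $w_1$ vanishes on $\Gamma_i$. So on the event \eqref{sup} we have $|w_1|\le C\|\alpha_i\|_{C^1}\dist(x,\Gamma_i)$ and $|w_1|\le|v_i|/4$. Use \eqref{split} and integrate along the normals to $\Gamma_i$, noting that $\int_0^1\min\{y,y^2/\rho\}\,d\rho\le n^{-2}+2y^2\log n$ for $y\ge0$. We get
\begin{align}
B_i(\tau)&\le C\big(\eps^2\|\alpha_i\|_{C^1}^2+(\|R_i\|_\infty^2+E_i)\log n+n^{-2}\big)\notag\\
&\le C\frac{t^2\log^2n}{n\kappa^3}+CE_i\log n.\label{cost}
\end{align}

\emph{Step 4: the mean of $E_i$.} Condition on observation $i$ and take distinct $x,y\in\Gamma_i\cap U$. The term $j=i$ of $\alpha_i$ vanishes on $\Gamma_i$, and the other terms are uncorrelated. So
\[
\E\,\alpha_i(x)\alpha_i(y)=\frac{t^2}n\int\omega\big(\kappa(|x-m|-r)\big)\,\omega\big(\kappa(|y-m|-r)\big)\,\Xi(m,r)\,dm\,dr .
\]
Here $\Xi$ is the density of $(m,r)$ times a smooth factor, and $\|\Xi\|_{C^1}\le C$. Put $\delta=|y-x|$ and $e=(y-x)/\delta$, and introduce
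\[
\rho=|x-m|-r,\qquad
\vartheta=\frac{|y-m|-|x-m|}\delta=\int_0^1e\cdot\frac{x+q\delta e-m}{|x+q\delta e-m|}\,dq .
\]
The chord direction $e$ is orthogonal to $u_i(\frac{x+y}2)$, so it is almost orthogonal to $e_1$. Hence the derivative of $\vartheta$ in $m$ along $e$ is at most $-1$. All derivatives of $\vartheta$ in $m$ are bounded uniformly in $x,y$. We can therefore use $(\vartheta,\rho)$ as variables in place of $(m\cdot e,r)$, and integrate out the rest of $m$. The integral becomes
\[
\iint\omega(\kappa\rho)\,\omega(\kappa\rho+\kappa\delta\vartheta)\,\widetilde\Xi(\vartheta,\rho)\,d\vartheta\,d\rho,
\]
where $\widetilde\Xi$ is $C$-Lipschitz with bounded support. Integration by parts in $\vartheta$ bounds the inner integral by
\[
\frac C{\kappa\delta}\int|\Omega(\kappa\rho+\kappa\delta\vartheta)|\,d\vartheta\le\frac C{(\kappa\delta)^2}.
\]
Thus $|\E\,\alpha_i(x)\alpha_i(y)|\le Ct^2(n\kappa)^{-1}\min\{1,(\kappa\delta)^{-2}\}$. The manifold $\Gamma_i$ has dimension $d-1\ge2$. By the standard heat kernel bound, the Green function of $1-\Delta_{\Gamma_i}$ is at most $C\delta^{3-d}\log(1/\delta)$ on $\Gamma_i\cap U$. Therefore
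\[
\E E_i\le\frac{Ct^2}{n\kappa}\int_0^{2\eta}\delta\log(1/\delta)\min\{1,(\kappa\delta)^{-2}\}\,d\delta
\le C\frac{t^2\log^2n}{n\kappa^3}.
\]

By \eqref{cost}, the expectation of $\bar B(\tau)$ restricted to the event \eqref{sup} is at most $Ct^2\log^3n/(n\kappa^3)=C\kappa/(n\log^5n)$. By Markov's inequality, $\bar B(\tau)$ exceeds half of the right side of \eqref{linear} with probability at most $C/\log n$.
\end{proof}

\subsection{Proofs of the rates}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{waves} and~\ref{spheres}]
Apply Lemma~\ref{score} with $k=\min\{n^{1/(4+2\gamma)},\eps^{-1/2}\}$. Then $k^{-2}\le\eps+\beta$, so $\bar f\in\CC(\beta)$. Let $\phi$ be $1$-Lipschitz with zero integral. By \eqref{lipclass}, $(\beta/k)\phi-\bar f\in\CC(C\beta)$. Since $N\ge n/4$, Lemma~\ref{key} gives
\[
\frac\beta k\langle\phi,\sighat\rangle+\LL(\sighat)\le C\beta^2 .
\]
But $\LL(\sighat)\ge\LL(0)=0$. Hence $\|\sighat\|_*\le Ck\beta\le Ck^{1+\gamma}\sqrt{\log n/n}$. The values $\gamma=1$ and $\gamma=\frac12$ give the two bounds.
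\end{proof}

\begin{proof}[Proof of Theorem~\ref{waves}(b) and (c)]
Let $\bar s$ be the sum of the signs of the wave observations, divided by $n$. By the central limit theorem, $|\bar s|\ge c_2n^{-1/2}$ with probability at least $7/8$, for a small constant $c_2$. Take $t=c_3\kappa^3n^{-1/2}\operatorname{sign}\bar s$ in Lemma~\ref{wavetrial}. Then $|t|\le c_3$, and for small $c_3$,
\begin{equation}\label{gain}
\LL(\sighat)\ge\LL(t\tau)\ge c\,t\bar s\,\nu\kappa^{-2}-Ct^2\nu\kappa^{-5}\ge c\,\nu\kappa/n .
\end{equation}
On the other hand $\LL(\sighat)\le\Lip(\bar f)\|\sighat\|_*$. The functions $(a,b)\mapsto z(\psi_b(x_1-a))$, indexed by $x_1$, are images of elements of a four-dimensional vector space under a bounded monotone map. They form a VC-subgraph class whose index is bounded independently of $\eps$. The maximal inequality for such classes gives $\E\Lip(\bar f)\le Cn^{-1/2}$ \citep[Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1]{VW}. So $\Lip(\bar f)\le Cn^{-1/2}$ with probability at least $7/8$, which proves (b).

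Under the two laws of (c) we have $\E f_i=\pm\frac18n^{-1/2}f_\circ$. The computation \eqref{gain} applies to $\E\LL$, with $\pm\frac18n^{-1/2}$ in place of $\bar s$. Since $B_i\ge0$, all reference barycenters $\mu^\pm$ of these laws satisfy
\[
\mp\langle f_\circ,\mu^\pm-\mu^*\rangle\ge c\,\nu\kappa/\sqrt n .
\]
So the two sets of barycenters are at distance at least $2c\,\nu\kappa/\sqrt n$. The Kullback--Leibler divergence between the laws of the two samples is at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. Le Cam's two-point argument \citep[Chapter 2]{Tsybakov} gives (c).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{spheres}]
Put $\kappa=\min\{n^{1/5},\eps^{-1/2}\}$, so that $r_n=\kappa^{3/2}n^{-1/2}$. Apply Lemma~\ref{score} with $\gamma=\frac12$ and $k=\kappa/\log^6n\ge1$. Lemma~\ref{key} with $\phi=-S_k\bar f$ gives
\[
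\LL(\sighat)\le C\beta^2+\frac\beta k\|\sighat\|_*
\le\frac{C\kappa}{n\log^5n}+C\sqrt{\frac{\log^7n}{n\kappa}}\,\|\sighat\|_* .
\]
By Lemma~\ref{spheretrial} the left side is at least $c\kappa/(n\log^4n)$. Hence $\|\sighat\|_*\ge c\,r_n\log^{-15/2}n$.
\end{proof}

\section{Support functions}\label{supf}

The function $h$ is the support function of the unit ball, smoothed by the penalty. We first prove the bound behind \eqref{split}, and then identify the second derivative of $\Wt$.

\begin{lemma}\label{huber}
Let $w_1$ be parallel to $v$, with $|w_1|\le|v|/4$. Then
\[
\br(v,w_1+w_2)\le\frac{2|w_1|^2}{|v|}\Ind\{0<|v|<4\eps\}+2\min\Big\{|w_2|,\frac{|w_2|^2}{|v|}\Big\}.
\]
\end{lemma}

\begin{proof}
The formula for $z$ gives $|z(v+w)-z(v)|\le\min\{2,2|w|/|v|\}$. Integrating along a segment, $\br(v,w)\le\min\{2|w|,|w|^2/|v|\}$. By convexity,
\[
\br(v,w_1+w_2)\le\tfrac12\br(v,2w_1)+\tfrac12\br(v,2w_2).
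\]
If $|v|\ge4\eps$, then $v$ and $v+2w_1$ lie on one ray in the region where $h=|\cdot|-\eps$. In that case $\br(v,2w_1)=0$.
\end{proof}

\begin{lemma}\label{second}
Let $\eps>0$. Let $v$ be the flux of an observation from $P_0$, from $\Qs$, or from $Q_\nu$ with $\nu\le\eps^{-1/2}$. If $\|\tau\|_{-1}<\infty$, then its divergence $B$ satisfies
\[
\lim_{t\to0}2t^{-2}B(t\tau)=\II_v(\tau):=\inf\Big\{\int w^T\nabla^2h(v)\,w:\ w\in L^2,\ -\dv w=\tau\Big\}.
\]
This is a quadratic form, and $2t^{-2}B(t\tau)\le\|\tau\|_{-1}^2/(2\eps)$ for all $t\ne0$.
\end{lemma}

\begin{proof}
The gradient of $h$ is $(2\eps)^{-1}$-Lipschitz, and $\{|v|=2\eps\}$ is a null set. So \eqref{primal} and dominated convergence give the last bound and $\limsup\le\II_v(\tau)$.

Put $M=\nabla^2h(v)$ and $\Lambda=\max\{|v|,2\eps\}$. Then $\Lambda M$ is the identity where $|v|<2\eps$, and the projection onto $v^\perp$ where $|v|>2\eps$. Let $y$ be the element of least norm in the $L^2$-closure of $\{M^{1/2}w:-\dv w=\tau\}$. It is linear in $\tau$, and $\|y\|_2^2=\II_v(\tau)$. The field $M^{1/2}y$ is orthogonal to all divergence-free fields, so it equals $\nabla g$ for some $g\in H^1$. We have
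\[
v\cdot\nabla g=0\ \text{ on }\{|v|>2\eps\},\qquad
2\langle g,\tau\rangle-\int\Lambda|\nabla g|^2\ge\II_v(\tau).
\]
The set $\{|v|\ge2\eps\}$ is a finite disjoint union of slabs or shells, and on each of them $g$ is constant along the normals. Stretch the normal variable slightly and then smooth. This shows that $g$ is an $H^1$-limit of smooth functions that are constant along the normals in a neighbourhood of this set.

Let $g_1$ be one of these functions, and let $f$ be the potential. Integrating along the normals, choose a smooth $g_2$ with $(v/|v|)\cdot\nabla g_2=-|\nabla g_1|^2/2$ in a smaller neighbourhood. There $f^t=f+tg_1+t^2g_2$ satisfies
\[
|\nabla f^t|^2=|\nabla f|^2+t^2(1-|\nabla f|)|\nabla g_1|^2+O(|t|^3)\le1+O(|t|^3).
\]
Elsewhere $|\nabla f|$ is bounded away from $1$. So $f^t$ becomes $1$-Lipschitz after multiplication by $1-O(|t|^3)$. Since $v-2\eps\nabla f=(|v|-2\eps)_+\nabla f$, direct expansion gives
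\[
J(f)-J(f^t)=\frac{t^2}2\int\Lambda|\nabla g_1|^2+O(|t|^3).
\]
By \eqref{dual}, $\liminf2t^{-2}B(t\tau)\ge2\langle g_1,\tau\rangle-\int\Lambda|\nabla g_1|^2$. Let $g_1\to g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{curv}]
Put $\sigma=\mu-\mu^*$ and $W=\|\sigma\|_*$, and assume $W>0$. The left side of \eqref{growth} equals $\E B_1(\sigma)\ge\frac12\E_{P_0}B(\sigma)$. Let $N\to\infty$ in Lemma~\ref{key}, and use \eqref{lipclass} with $k=(\eps+\beta)^{-1/2}$. For all small $\beta>0$,
\[
\beta\sqrt{\eps+\beta}\;W\le\E_{P_0}B(\sigma)+C\beta^2 .
\]
Take $\beta=c_4W(\sqrt\eps+W)$. The left side is then at least $\beta^2/(2\sqrt{c_4})$. For small $c_4$ we get $\E_{P_0}B(\sigma)\ge\beta^2$, which proves \eqref{growth}.

By Lemma~\ref{second} and dominated convergence, $\II=\E\,\II_v\ge\frac12\II_0$, where $\II_0=\E_{P_0}\II_v$. The inequality just proved gives $\II_0(\tau)\ge c\eps\|\tau\|_*^2$ for bounded $\tau$. The form $\II_0$ is translation invariant and bounded with respect to $\|\cdot\|_{-1}$, so it is diagonal in the Fourier basis. For a single Fourier mode $\|\tau\|_*\ge c\|\tau\|_{-1}$. Therefore $C_D\ge c\eps$.

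For $Q_\nu$ take $\tau$ from Lemma~\ref{wavetrial} with $\kappa=\eps^{-1/2}$. Then $\II(\tau)\le C\nu\kappa^{-5}$ and $\|\tau\|_{-1}^2=\frac12\|V'\|_2^2\ge c\nu\kappa^{-3}$. So $C_D\le C\eps$.
\end{proof}

\section{Gaussian approximation}\label{gar}

The rescaled error $\sqrt n\,W_1(\muhat,\mu^*)$ is still growing at the sample sizes of Theorem~\ref{gauss}. We show that the first $p$ coefficients already see this growth.

\begin{proof}[Proof of Theorem~\ref{gauss}]
For $u\in\R^p$ let $\|u\|_{(p)}$ be the largest pairing of $u$ with the coefficient vector of a $1$-Lipschitz function in the span of the first $p$ modes. This is a norm. Convolution with a product of Jackson kernels of degree $cp^{1/d}$ keeps a function $1$-Lipschitz and changes it uniformly by at most $Cp^{-1/d}$. Hence
\begin{equation}\label{trunc}
W_1(\muhat,\mu^*)-C\eps^{1/2}\ell^{-9}\le\|\widehat\theta_p-\theta_p^*\|_{(p)}\le W_1(\muhat,\mu^*).
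\end{equation}
If the first $p$ coefficients of $\tau$ equal $u$, then $\|u\|_{(p)}\le\|\tau\|_{-1}$. So Theorem~\ref{curv} gives $|\breve Du|^2\ge cn\eps\|u\|_{(p)}^2$. Define
\[
\Phi(y)=\sqrt n\,\|\breve D^{-1}y\|_{(p)},\qquad X_n=\breve D(\widehat\theta_p-\theta_p^*).
\]
The norm $\Phi$ does not depend on $n$, and $\Phi(y)\le C\eps^{-1/2}|y|$.

Let $n_1=\lfloor n_*\ell^{-30}\rfloor$ and $n_2=\lceil n_*\rceil$. At $n=n_2$ the lower bounds of Theorems~\ref{waves} and~\ref{spheres} are at least $c\eps^{1/2}$ and $c\eps^{1/2}\ell^{-8}$ respectively. Both dominate the loss in \eqref{trunc}. So with $T=c_5\eps^{-1/2}R$ and a small constant $c_5$,
\[
\P\big(\Phi(X_{n_2})\ge3T\big)\ge\tfrac34 .
\]
At $n=n_1$ the upper bounds give, with probability at least $3/4$,
\[
\Phi(X_{n_1})\le C\eps^{-1}\ell^{-19/2}\ \text{ in case (a)},\qquad
\Phi(X_{n_1})\le C\eps^{-3/4}\ell^{-17/2}\ \text{ in case (b)}.
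\]
For small $\eps$ both bounds are below $T$.

Consider the symmetric convex set $\mathcal K=\{\Phi\le2T\}$. Choose $n=n_1$ if $\P(Z\in\mathcal K)\le\frac12$, and $n=n_2$ otherwise. Then
\[
|\P(X_n\in\mathcal K)-\P(Z\in\mathcal K)|\ge\tfrac14 .
\]
Moreover, under every coupling $|\Phi(X_n)-\Phi(Z)|\ge T$ with probability at least $\frac14$. Therefore $W_1(X_n,Z)\ge c\sqrt\eps\,T\ge cR$.
\end{proof}

\end{document}
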